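# Exact Risk Constants for Shallow ReLU Sieves of Growing Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for neural network sieves with $r$ hidden units contain a stochastic term of order $r\log n/n$. We find its exact size. We consider i.i.d. data with a positive continuous design density on a cube of fixed dimension $d$. The networks have one hidden layer of $r=n^{a+o(1)}$ ReLU units and an $\ell_1$ weight bound $c=n^{b+o(1)}$, where $a>0$, $b\ge0$, $(2d+3)a<d(1+2b)$ and $a+db<1$. Put
$$V_n=\frac{2r}{9n}\log\frac{(c^2n)^d}{r^{2d+3}}.$$
For Gaussian errors of variance $\sigma^2$, the minimax mean integrated squared error (MISE) over the sieve is $(1+o(1))\sigma^2V_n$. The worst-case MISE of sieve least squares is asymptotically between two and four times as large. Suppose that the approximation bias is negligible and that the noise scale is constant or largest at a corner. Then, under standard conditions on the errors, the MISE of the least squares and quantile sieve estimators is asymptotic to an explicit multiple of $V_n$, even if the target is zero. Under the same conditions, the conditional exceedance probability of the fitted Value-at-Risk has mean squared deviation $(1+o_P(1))\alpha(1-\alpha)V_n$ from its nominal level $\alpha$.

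**Keywords:** Sieve Estimation, Neural Networks, Minimax Constants, Local Entropy, Quantile Regression, Value-at-Risk

## 1 Introduction

Choosing the size of a neural network means weighing approximation bias against the cost of estimating additional units. For a linear sieve this cost is known exactly: each term contributes about $\sigma^2/n$. A network also chooses its basis functions from the data, and the price of that choice is harder to determine.

Ratz (2022) studies Rectified Linear Unit (ReLU) sieves for Value-at-Risk (VaR) estimation and gives two expressions for the cost of $r$ units. The bias–variance decomposition in that article treats the hidden layer as given and yields a variance of order $r/n$. Its convergence rate comes from an entropy bound and rests on a term of order $r\log r/n$. Terms of the second kind go back to Barron (1994) and Chen and White (1999). This leaves open which expression describes the trained network, what the constant is, and how much another estimator could gain.

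Existing lower bounds mostly concern rates. Klusowski and Barron (2017) and Parhi and Nowak (2023) treat networks with bounded weights and unlimited width, and Ma and Yang (2026) treat spectral Barron classes. Fan, Gu and Zhou (2024) obtain lower bounds for deep ReLU estimators from their ability to fit noise. Two articles are closer to our question. Fukumizu (2003) shows that the likelihood ratio of a fixed perceptron with redundant units can grow at least like $\log n$. Shen, Han and Han (2020) find the minimax order for univariate splines with free knots. They observe that a logarithm appears as soon as there are enough knots to form a spike, which for linear splines means three. Neither identifies the constant. Exact constants are classical for sparse orthogonal sequences (Donoho and Johnstone, 1994), but ReLU units are strongly correlated. We know of no earlier exact constant for shallow ReLU sieves of growing order.

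The present article supplies this constant for i.i.d. data and a range of polynomially growing widths and weight bounds. The lower bounds use thin ridges, each made of three units. The main work is to prove that no other arrangement of a growing number of units is richer to first order. Section 2 states the assumptions and results, Section 3 applies them to VaR, and Section 4 concludes. All proofs are in the Appendix.

## 2 Formalization of the Estimation

### 2.1 The Model and the Sieve

Let $\mathcal X=[-1,1]^d$ with $d\ge1$ fixed. We observe
$$Y_t=\phi_0(Z_t)+u_t,\qquad u_t=s(Z_t)e_t,\qquad t=1,\dots,n.$$

**Assumption 2.1 (Design).** The pairs $(Z_t,e_t)$ are i.i.d., and $e_t$ is independent of $Z_t$. The density $p$ of $Z_t$ and the scale $s$ are continuous and positive on $\mathcal X$. The maximum $\bar s$ of $s$ is attained at a vertex of $\mathcal X$.

The last condition holds if $s^2$ is constant or convex, as it is for an ARCH-type variance function. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(p)$.

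**Assumption 2.2 (Loss).** One of the following holds.

- *(LS)* $L(u)=u^2/2$. The error has mean zero, variance one, and $\mathbb Ee^{x|e_t|}<\infty$ for some $x>0$. Put $\sigma_*^2=\bar s^2$.
- *(Q)* $L(u)=u(\alpha-\mathbf 1\{u<0\})$ with $\mathbb P(e_t<0)=\alpha\in(0,1)$. Near zero the error has a continuous positive density $f_e$. Put $\sigma_*^2=\bar s^2\alpha(1-\alpha)/f_e(0)^2$.

With $\tilde z=(1,z)$, the sieve is
$$\Theta(r,c)=\Big\{\beta_0+\sum_{j=1}^r\beta_j(\gamma_j\cdot\tilde z)_+:\ \sum_{j=0}^r|\beta_j|\le c,\ \|\gamma_j\|_1\le1\Big\}.$$
These are the weight restrictions of Ratz (2022), with the inner bound normalized to one. Write $\Theta_n=\Theta(r_n,c_n)$. The sieve estimator $\hat\phi_n$ is any measurable minimizer of $\sum_tL(Y_t-\phi(Z_t))$ over $\Theta_n$.

### 2.2 Sieve Order

**Assumption 2.3 (Growth).** We have $r_n=n^{a+o(1)}$ and $c_n=n^{b+o(1)}$, where $a>0$, $b\ge0$ and
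$$\Lambda:=d(1+2b)-(2d+3)a>0,\qquad a+db<1.$$

The first inequality keeps $r_n$ below $r^*=(c_n^2n)^{d/(2d+3)}$. This is the natural limit: for a fixed weight bound, $r^*/n$ is already the minimax rate with unlimited width, up to logarithms (Parhi and Nowak, 2023). The second inequality makes the estimation error uniformly small. Dropping the index from $r_n$ and $c_n$, define
$$H_n=\frac r9\log\frac{(c^2n)^d}{r^{2d+3}},\qquad V_n=\frac{2H_n}{n}=(1+o(1))\frac{2\Lambda}{9}\,\frac{r\log n}{n}.$$

The following calculation, which the Appendix makes rigorous, explains these quantities. Three parallel units form a ridge with a triangular cross-section, so the sieve holds $r/3$ ridges. A ridge of width $h$ and slope $c/r$ has norm of order $(c/r)h^{3/2}$. This reaches the noise level $n^{-1/2}$ at
$$h=\big(r^2/(c^2n)\big)^{1/3}.\tag{2.1}$$
There are about $h^{-d}$ distinguishable ridges of this width. The logarithm of the number of ways to choose $r/3$ of them is about $(r/3)\log(h^{-d}/r)=H_n$.

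### 2.3 Asymptotic Properties

The first result concerns an individual target whose bias is negligible.

**Assumption 2.4 (Negligible bias).** For large $n$, $\phi_0$ is bounded by $c_n$ and is $c_n$-Lipschitz for the maximum norm. There are $f_n\in\Theta(r_n',c_n/2)$ with $r'_n=o(r_n)$ and $\|f_n-\phi_0\|^2=o(V_n)$.

This always holds for $\phi_0=0$. If $c_n\to\infty$, it holds for every fixed network. If in addition $a>d/(2d+3)$, it holds whenever $\phi_0$ has an extension whose Fourier transform satisfies $\int(1+|\omega|)^2|\tilde\phi_0(\omega)|\,d\omega<\infty$. To see this, take $k=\lceil r/\log n\rceil$ in (T2) of the Appendix.

**Theorem 2.1 (Exact MISE of the sieve estimator).** *Under Assumptions 2.1–2.4,*
$$\|\hat\phi_n-\phi_0\|^2/V_n\longrightarrow\sigma_*^2\quad\text{in probability and in mean.}$$

The second result shows how much can be gained by changing the estimator.

**Theorem 2.2 (Exact minimax risk).** *Let Assumptions 2.1 and 2.3 hold with $s\equiv\sigma$ and $e_t\sim N(0,1)$.*

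*(a) With the infimum taken over all estimators,*
$$\inf_{\check\phi}\ \sup_{\phi_0\in\Theta_n}\mathbb E\|\check\phi-\phi_0\|^2=(1+o(1))\,\sigma^2V_n.$$

*(b) The sieve least squares estimator satisfies*
$$(2-o(1))\,\sigma^2V_n\le\sup_{\phi_0\in\Theta_n}\mathbb E\|\hat\phi_n-\phi_0\|^2\le(4+o(1))\,\sigma^2V_n.$$

In part (a), $p$ and $\sigma$ are treated as known. The estimator that attains the bound aggregates finitely many networks, and we make no claim that it can be computed efficiently. The upper bounds in both theorems rest on the following deterministic result.

**Proposition 2.3 (Local entropy of the ReLU sieve).** *Let Assumptions 2.1 and 2.3 hold, and let $\rho\le\bar\rho$ both be of the form $(r/n)^{1/2}n^{o(1)}$. Uniformly in $f\in\Theta_n$, the set $\{\phi\in\Theta_n:\|\phi-f\|\le\bar\rho\}$ contains a $\rho$-net with at most $\exp\{(1+o(1))H_n\}$ points.*

### 2.4 Comparison to Earlier Bounds

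The variance term in the decomposition of Ratz (2022) is $n^{-1}\operatorname{trace}(\mathcal E_n^{-1}\Omega_n)$. Here $\mathcal E_n$ is the second-moment matrix of the hidden features and $\Omega_n$ is its version weighted by $s^2$. This term is at most $\bar s^2(r+1)/n$. By Theorem 2.1, it understates the MISE of the trained sieve by a factor of order $\log n$, already at $\phi_0=0$. Heteroskedasticity also enters differently. The trace averages the conditional variance, whereas the exact constant contains its maximum.

The rate in that article uses $r_n\asymp(n/\log n)^{(d+1)/(2d+4)}$. For this order, Assumption 2.3 holds exactly when
$$\frac{d+3}{4d(d+2)}<b<\frac{d+3}{2d(d+2)}.$$
For these weight bounds and every target satisfying Assumption 2.4, Theorem 2.1 gives
$$\big(\mathbb E\|\hat\phi_n-\phi_0\|^2\big)^{1/2}\asymp(n/\log n)^{-\frac{d+3}{4(d+2)}}.$$
This is the rate stated there, including its logarithm. By Theorem 2.2, no estimator improves on it uniformly over the sieve under Gaussian errors. Our results concern the stochastic part of that rate and do not address its approximation part.

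## 3 Nonparametric VaR

Under (Q), $\phi_0$ is the conditional $\alpha$-quantile of the return, so $-\hat\phi_n$ estimates the VaR. For a new observation $(Y,Z)$, let
$$\pi_n(z)=\mathbb P\big(Y<\hat\phi_n(z)\mid Z=z,\ \text{sample}\big)$$
be the exceedance probability that the forecast delivers in state $z$.

**Corollary 3.1 (Conditional coverage).** *Under Assumptions 2.1–2.4 with loss (Q), $\|\pi_n-\alpha\|^2/V_n\to\alpha(1-\alpha)$ in probability.*

The limit does not depend on the design density, the scale function or the error law, and the errors need no moments. For small $\alpha$, the root mean squared coverage error relative to $\alpha$ is approximately $\{2\Lambda r\log n/(9n\alpha)\}^{1/2}$. Accurate conditional coverage therefore requires the expected number of exceedances $n\alpha$ to be large relative to $r\log n$.

## 4 Conclusion

In the range considered, each unit of a shallow ReLU sieve adds $\frac{2\sigma^2}{9n}\log\{(c^2n)^d/r^{2d+3}\}$ on average to the Gaussian minimax risk. Sieve least squares pays this price even when there is no signal, and at least twice this price in the worst case. Its exact worst-case factor, which lies between two and four, remains open. So do the constants for dependent data, recursive quantile models and deeper networks.

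## Appendix

Throughout, $n$ is large, $V=V_n$, $H=H_n$, and $h$ is given by (2.1). Constants $C$ do not depend on $n$. Assumption 2.3 implies $2r\le n$, $2c\le n$ and $h^{-d}/r=n^{\Lambda/3+o(1)}$, and it implies that $nh$ grows like a positive power of $n$. We use three published results.

**(T1) Bernstein's inequality** (Boucheron et al., 2013, Theorem 2.10). Let $X_t$ be i.i.d. with $\mathbb E|X_t|^k\le\frac{k!}2vB^{k-2}$ for all $k\ge2$. Then $|\bar X-\mathbb EX_1|\le\sqrt{2vx/n}+Bx/n$ with probability at least $1-2e^{-x}$.

**(T2) Approximation** (Bach, 2017; Siegel and Xu, 2024). If $F$ lies in the $L_2$-closure of $\bigcup_k\Theta(k,B)$, then for each $k$ some $F_k\in\Theta(k,CB)$ satisfies $\|F-F_k\|\le CBk^{-1/2-3/(2d)}$. Functions with $\int(1+|\omega|)^2|\tilde F|<\infty$ lie in such a closure.

**(T3) Gaussian approximation** (Chernozhukov et al., 2017, Proposition 2.1). Let $X_t$ be i.i.d. centred vectors in $\mathbb R^N$ whose coordinate variances are bounded away from zero. Suppose that for some $B\ge1$ every coordinate satisfies $\mathbb E|X|^3\le B$, $\mathbb EX^4\le B^2$ and $\mathbb Ee^{|X|/B}\le2$. Then the laws of $n^{-1/2}\sum_tX_t$ and of the centred Gaussian vector with the same covariance differ on rectangles by at most $C\{B^2\log^7(Nn)/n\}^{1/6}$.

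If $g$ is $2c$-Lipschitz, then $|g|\ge\|g\|_\infty/2$ on a subcube of side $\min\{1,\|g\|_\infty/(4c)\}$. Hence
$$\|g\|_\infty\le C\max\big\{\|g\|,\ (c^d\|g\|^2)^{1/(d+2)}\big\}.\tag{A.1}$$
Since $a+db<1$, the right side tends to zero if $\|g\|^2\le rn^{-1+o(1)}$.

### A.1 The Geometry of a Unit

Units may cut arbitrarily small pieces off the cube, so each unit needs its own coordinates. Put
$$\ell_\lambda(z)=1+\lambda\cdot z-\|\lambda\|_1,\qquad\mathcal L=\{\ell_\lambda:1\le\|\lambda\|_1\le n^3\}.$$
On $\mathcal X$, each $\ell\in\mathcal L$ has maximum $1$ and minimum at most $-1$.

Suppose that $u=\gamma\cdot\tilde z$, with $\|\gamma\|_1\le1$, changes sign on $\mathcal X$. Then $u=\pm\theta\ell_\lambda$, where $\theta=\min(\max u,-\min u)$ and $1\le\|\lambda\|_1\le1/\theta$. Up to affine functions, $u_+$ equals both $\theta(\ell_\lambda)_+$ and $\theta|\ell_\lambda|/2$. The former is at most $n^{-3}$ if $\|\lambda\|_1>n^3$. Every member of $\Theta_n$ is therefore uniformly within $cn^{-3}$ of a function
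$$\text{affine}+\sum_j\beta_j|\ell_j|,\qquad\ell_j\in\mathcal L,\quad\sum_j|\beta_j|\le c,\tag{A.2}$$
with at most $r$ terms.

Let $[x]=\max\{-1,\min(x,1)\}$ and define the pseudometric
$$\varrho(\ell,\ell')=\min_\pm\|[\ell]\mp[\ell']\|_\infty\le2.$$
To *align* $\ell'$ with $\ell$ means to change its sign, if necessary, so that $\|[\ell]-[\ell']\|_\infty=\varrho(\ell,\ell')$. If this distance is below one, the signs of the aligned functions can differ only where $|\ell|\le\varrho(\ell,\ell')$.

Write $D_\ell=\{z\in\mathcal X:\ell(z)\ge-1\}$ and $y=(y_1,y_\perp)$. Let $\mathbb B(x)$ be the open Euclidean ball of radius $x$ about zero. For $d=1$, terms involving $y_\perp$ are absent. Part (a) below adapts a familiar property of Macbeath regions (Ewald et al., 1970).

**Lemma A.1.** *There is $\iota\in(0,1]$, depending only on $d$, with the following property. Each $\ell\in\mathcal L$ has an affine bijection $T_\ell$ with absolute Jacobian $v_\ell\in[n^{-3d}/C,C]$ such that*
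$$\ell(T_\ell y)=y_1,\qquad\mathbb B(\iota)\subset T_\ell^{-1}D_\ell\subset\mathbb B(1/\iota).$$
*Write $\ell'(T_\ell y)=q_0+q_1y_1+q\cdot y_\perp$ for $\ell'\in\pm\mathcal L$. Then:*

*(a) If $\ell'\in\mathcal L$ and $T_\ell\mathbb B(\iota/2)$ meets $T_{\ell'}\mathbb B(\iota/2)$, the linear parts of $T_\ell^{-1}T_{\ell'}$ and of its inverse have norm at most $C$.*

*(b) $|q_0|+|q|\ge\varrho(\ell,\ell')\,|(q_0,q_1,q)|/C$.*

*(c) If $\|[\ell]-[\ell']\|_\infty\le\delta\le1/2$, then $|(q_0,q_1-1,q)|\le C\delta$.*

*(d) For $0<\delta\le\Delta$, each $\varrho$-ball of radius $\Delta$ in $\mathcal L$ has a $\delta$-net with at most $C(\Delta\log n/\delta)^d$ points.*

*Proof.* By reflection assume $\lambda\ge0$, and put $\xi_k=(1-z_k)\max(1,\lambda_k)$. Then $\ell=1-\sum_k\min(\lambda_k,1)\xi_k$, and $S=\sum_k\min(\lambda_k,1)$ lies in $[1,d]$. In these coordinates $[0,2/S]^d\subset D_\ell\subset[0,2]^d$, and $\ell$ vanishes at the centre of the smaller cube. A translation, an orthogonal map and a dilation by a factor in $[d^{-1/2},d^{1/2}]$ give $T_\ell$.

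(a) Let $z$ be a common point. Let $x$ be the image of a vector in $\mathbb B(\iota/2)$ under the linear part of $T_{\ell'}$. Then $z\pm x\in\mathcal X$, so $\ell(z\pm x)\le1$. Since $|\ell(z)|\le1/2$, we get $|\nabla\ell\cdot x|\le3/2$, and hence $z\pm x/3\in D_\ell$. This bounds $x$ in the coordinates of $\ell$. Exchanging $\ell$ and $\ell'$ bounds the inverse.

(b) Let $u=\pm\theta\ell'$ with $\theta>0$, and put $\delta=\sup_{D_\ell}|u-\ell|$. We claim that $\varrho(\ell,\ell')\le2\delta$, and may assume $\delta<1$. The segment from a maximizer of $\ell$ to a point of $\mathcal X\setminus D_\ell$ crosses $\{\ell=-1\}$. Since $u$ decreases along this segment, $u\le-1+\delta$ on $\mathcal X\setminus D_\ell$. It follows that $\|[u]-[\ell]\|_\infty\le\delta$ and that $\theta=\min(\max u,-\min u)$ lies in $[1-\delta,1+\delta]$. The claim follows from $|[\theta x]-[x]|\le|\theta-1|$. If $|q_1|\ge|(q_0,q_1,q)|/2$, apply the claim to $u=\ell'/q_1$. Otherwise (b) follows from $\varrho\le2$.

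(c) On $T_\ell\mathbb B(\iota/2)$ we have $|\ell|<1/2$. Neither function is clipped there, so $|\ell-\ell'|\le\delta$ on this set.

(d) Put $\omega_k=\operatorname{sgn}(\lambda_k)\log(1+|\lambda_k|)$. Wherever $\ell_\lambda(z)>-1$ and $\lambda_k\neq0$,
$$|\partial\ell_\lambda(z)/\partial\omega_k|=(1+|\lambda_k|)\,|\operatorname{sgn}\lambda_k-z_k|\le4.$$
Thus $\omega\mapsto[\ell_\lambda]$ is Lipschitz into the supremum norm. Since $|\omega|\le C\log n$ on $\mathcal L$, this proves (d) for $\Delta$ bounded away from zero. For small $\Delta$, split the ball into two parts according to the aligning sign. Within either part, (c) gives $|\lambda_k-\lambda_k'|\le C\Delta(1+|\lambda_k|)$. Each part thus has diameter at most $C\Delta$ in $\omega$. ∎

### A.2 Isolated Units and Pairs

The next lemma says that an isolated unit or pair need only be located at a resolution slightly finer than its distance from the other units. Its proof uses almost orthogonal ridge functions, in the spirit of Candès (2003) and Siegel and Xu (2024).

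**Lemma A.2.** *Fix $\varepsilon>0$ and let $\tau=n^{-\varepsilon}$. Let $g=\text{affine}+\sum_{j\in J}\beta_j|\ell_j|$, where $\ell_j\in\mathcal L$, $|J|\le n$ and $\sum|\beta_j|\le n$. Consider disjoint blocks $B\subset J$ of one or two units, each with a leader $\ell_B$ and a scale $\delta_B\in[n^{-2},\tau]$. Suppose that every unit in $B$ is within $\tau\delta_B$ of $\ell_B$, and that every unit in $J\setminus B$ is at distance at least $\delta_B/\tau$ from $\ell_B$. Put $g_B=\sum_{j\in B}\beta_j|\ell_j|$. Then for any $\tilde\ell_B\in\mathcal L$ within $\tau\delta_B$ of $\ell_B$, there are affine functions $U_B$ with*
$$\sum_B\|g_B-U_B\operatorname{sgn}\tilde\ell_B\|^2\le C\tau(\|g\|^2+n^{-2}).$$

*Proof.* **Step 1: reduction to a local energy.** Align the second unit of $B$, if there is one, and $\tilde\ell_B$ with $\ell_B$. Put $U_B=\sum_{j\in B}\beta_j\ell_j$ and write $U_B(T_{\ell_B}y)=u_0+u_1y_1+u\cdot y_\perp$. Define
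$$E_B=v_{\ell_B}\big\{\delta_B^3u_1^2+\delta_B(u_0^2+|u|^2)\big\},\qquad\Gamma_B=g_B-U_B\operatorname{sgn}\ell_B.$$
For a single unit, $\Gamma_B=0$. For a pair, let the second unit have weight $\beta$ and coefficients $(q_0,q_1,q)$. Then $(u_0,u)=\beta(q_0,q)$, and $q_1>0$ by Lemma A.1(c). The function $\Gamma_B$ vanishes unless the two units have different signs. In that case $|y_1|\le\tau\delta_B$ and $|\Gamma_B|\le2|u_0+u\cdot y_\perp|$. Hence $\|\Gamma_B\|^2\le C\tau E_B$.

The function $U_B(\operatorname{sgn}\ell_B-\operatorname{sgn}\tilde\ell_B)$ is supported on the same slab and obeys the same bound. It remains to prove
$$\sum_BE_B\le C(\|g\|^2+n^{-2}).\tag{A.3}$$

**Step 2: test functions.** Fix a large integer $M$. By linear independence, there are $K_0,K_1\in C_c^\infty(-1,1)$ that annihilate polynomials of degree below $M$ and are biorthogonal to $\operatorname{sgn}x$ and $|x|$. Likewise there are smooth $\chi_1,\dots,\chi_d$, supported in $\{|y_\perp|<\iota/4\}$, that are biorthogonal to $1,y_2,\dots,y_d$. Consider the functions
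$$\psi(T_{\ell_B}y)=(v_{\ell_B}\delta_B)^{-1/2}K_i(y_1/\delta_B)\chi_k(y_\perp).$$
They are supported in $T_{\ell_B}\mathbb B(\iota/2)\subset\mathcal X$, annihilate affine functions, and satisfy $\int\psi^2\le C$. Their integrals against $U_B\operatorname{sgn}\ell_B$ recover the $d+1$ numbers whose squares sum to $E_B$. Since $\|\Gamma_B\|^2\le C\tau E_B$, one of them, called $\psi_B$, satisfies
$$\Big(\int\psi_Bg_B\Big)^2\ge E_B/C.\tag{A.4}$$
Below, all normalizing factors are at most $n^{C_0}$, where $C_0$ does not depend on $M$.

**Step 3: other units are negligible.** Let $\ell'$ be a unit outside $B$. Normalize its coefficient vector in the coordinates of $\ell_B$ to length one. By Lemma A.1(b), $|q_0|+|q|\ge\delta_B/(C\tau)$.

If $|q|\le|q_0|/2$, then $\ell'$ has constant sign on $\{|y_1|\le\delta_B,\ |y_\perp|\le\iota/4\}$, so $\int\psi_B|\ell'|=0$. Otherwise $|q|\ge\delta_B/(C\tau)$. Consider
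$$F(y_1)=\int\chi_k(y_\perp)\,|q_0+q_1y_1+q\cdot y_\perp|\,dy_\perp.$$
Translating $y_\perp$ by $q_1y_1q/|q|^2$ moves the dependence on $y_1$ into $\chi_k$. Thus $|F^{(M)}|\le C|q|^{-M}$ on $[-1,1]$. Taylor's theorem and the vanishing moments give $|\int\psi_B|\ell'||\le Cn^{C_0}\tau^M$.

**Step 4: the test functions are almost orthogonal.** Suppose that the supports of $\psi_B$ and $\psi_{B'}$ meet, and let $\delta=\max(\delta_B,\delta_{B'})$. Work in the coordinates of $\ell_B$. By Lemma A.1(a), the cutoff factor of $\psi_{B'}$ has bounded derivatives, and the coefficient vector of $\ell_{B'}$ has length of order one. Evaluating $\ell_{B'}$ at a common point gives $|q_0|\le|q|+C\delta$. The leaders are at distance at least $\delta/\tau$, so Lemma A.1(b) yields $|q|\ge\delta/(C\tau)$.

Each $K_i$ is the $M$th derivative of a compactly supported function. Integrate by parts $M$ times in the direction $(0,q/|q|)$, along which $y_1$ is constant. This gives
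$$\Big|\int\psi_B\psi_{B'}\Big|\le Cn^{C_0}(\delta_{B'}/|q|)^M\le Cn^{C_0}\tau^M.$$

Choose $M$ so that the bounds in Steps 3 and 4 are at most $n^{-3}$. The Gram matrix of the $\psi_B$ then has bounded norm, so $\sum_B(\int\psi_Bg)^2\le C\|g\|^2$. Also $|\int\psi_B(g-g_B)|\le n^{-2}$. Together with (A.4), this proves (A.3). ∎

### A.3 Proof of Proposition 2.3

Fix $\varepsilon\in(0,1/4)$ and put $\tau=n^{-\varepsilon}$. Fix a representation (A.2) of $f$ and call its units *known*. Let $\phi\in\Theta_n$ satisfy $\|\phi-f\|\le\bar\rho$, and represent it in the same way. For each unit $j$ of $\phi$, let $\Delta_j$ be the smallest of the following three numbers, with missing distances taken as infinite:

- the number $1$;
- its distance to the nearest known unit;
- its distance to the second-nearest other unit of $\phi$.

**Step 1: blocks.** If $\Delta_j>h$ and another unit of $\phi$ is within $\tau^2\Delta_j$ of $j$, the two form a pair with leader $j$ and scale $\tau\Delta_j$. If both qualify as leader, choose either. Each member of a pair is the other's unique nearest neighbour, so distinct pairs are disjoint. Every remaining unit with $\Delta_j>h$ is a block by itself, with scale $\tau^3\Delta_j$. These blocks satisfy the hypotheses of Lemma A.2 for the difference of the two representations.

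The units still left have $\Delta_j\le h$. At most $\tau r$ of them have $|\beta_j|>c/(\tau r)$, and we call these *exceptional*. Each of the others forms a *light* block.

For each block with leader $j$, let $\tilde\ell_B\in\mathcal L$ be within $\tau^4\max(\Delta_j,h)$ of $\ell_j$. It will be specified in Step 3. Put $R_B=g_B-U_B\operatorname{sgn}\tilde\ell_B$. For the first two kinds of block, $U_B$ comes from Lemma A.2. For a light block, align $\tilde\ell_B$ and take $U_B=\beta_j\ell_j$, so that
$$\|R_B\|^2\le C\beta_j^2(\tau^4h)^3\le C\tau^{10}/n.$$
Altogether, $\sum_B\|R_B\|^2\le C\tau(\bar\rho^2+r/n)$.

**Step 2: sampling the remainders.** The $R_B$ need not be orthogonal, so we use Maurey's sampling argument (Pisier, 1981). Let $I_B$ be independent Bernoulli variables with mean $\sqrt\tau$. Then
$$\mathbb E\Big\|\sum_B(1-\tau^{-1/2}I_B)R_B\Big\|^2\le\tau^{-1/2}\sum_B\|R_B\|^2=o(\rho^2).$$
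By Markov's inequality, some realization has error $o(\rho)$ and selects at most $3\sqrt\tau r$ blocks. Declare their units exceptional too, giving at most $7\sqrt\tau r$ in all.

The exceptional units now carry total weight at most $n^2$. Rounding their parameters $\lambda$ to the lattice $n^{-5}\mathbb Z^d$ therefore changes the function by $O(n^{-3})$. Consequently $\phi$ is within $\rho/4$ of the linear space spanned by

- the affine functions;
- the affine multiples of the functions $\operatorname{sgn}\tilde\ell_B$;
- the rounded exceptional units.

This space has dimension at most $Cr$. The rounded exceptional units can be chosen in at most $\exp\{C\sqrt\tau r\log n\}$ ways.

**Step 3: counting the locations.** Consider the units for which $\Delta_j$ equals the second-neighbour distance. Each determines a triple, consisting of itself and its two nearest neighbours. Go through these units in increasing order of $\Delta_j$, and select a unit if its triple is disjoint from the triples already selected. At most $r/3$ units are selected. Every unit $j$ under consideration is within $2\Delta_j$ of a selected one.

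Round the selected units to a fixed $h$-net of $\mathcal L$. By Lemma A.1(d), this net has at most $h^{-d}n^{o(1)}$ points. The number of possible rounded sets is thus at most
$$\big(3eh^{-d}n^{o(1)}/r\big)^{r/3}=\exp\{(1+o(1))H\}.$$

Call the rounded selected units, the known units and one fixed element of $\mathcal L$ *landmarks*. There are at most $2r$ of them, and every unit $j$ of $\phi$ is within $3\max(\Delta_j,h)$ of one. For each landmark and each $\Delta=2^ih\le2$ with $i\ge0$, fix a $(\tau^4\Delta/2)$-net of the ball of radius $3\Delta$ about it. The union of these nets contains an admissible $\tilde\ell_B$ for every block. By Lemma A.1(d), it has at most $r\tau^{-4d}n^{o(1)}$ points. Given the landmarks, there are therefore at most $(\tau^{-4d}n^{o(1)})^r$ choices for the set $\{\tilde\ell_B\}$.

**Step 4: conclusion.** In each of the linear spaces, the points within $2\bar\rho$ of $f$ have a $(\rho/4)$-net of size $(C\bar\rho/\rho)^{Cr}=\exp\{o(r\log n)\}$. We obtain a cover by balls of radius $\rho/2$ whose log-cardinality is at most
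$$H+(4d\varepsilon+o(1))\,r\log n.$$
Moving the centres into the set doubles the radius. Since $\varepsilon$ is arbitrary and $H\asymp r\log n$, the proposition follows. ∎

### A.4 The Sample Criterion

Under (LS), put $\zeta_t=u_t$ and $\kappa(z)=1$. Under (Q), put $\zeta_t=\alpha-\mathbf 1\{u_t<0\}$ and $\kappa(z)=f_e(0)/s(z)$. Let $\nu^2=\max_z\mathbb E[\zeta_t^2\mid Z_t=z]$ and $\kappa_*=\min\kappa$. Both are attained at the vertex in Assumption 2.1, and $\sigma_*=\nu/\kappa_*$. Define
$$M_n(g)=\frac1n\sum_t\{L(u_t)-L(u_t-g(Z_t))\},\qquad S_n(g)=\frac1n\sum_t\zeta_tg(Z_t),\qquad Q(g)=\langle\kappa g,g\rangle.$$
The error $\hat g=\hat\phi_n-\phi_0$ maximizes $M_n$ over $\Theta_n-\phi_0$. By (T1), with probability at least $1-2e^{-x}$,
$$|S_n(g)|\le\nu\|g\|\sqrt{2x/n}+C\|g\|_\infty x/n.\tag{A.5}$$
Let $\Phi_n\supset\Theta_n$ consist of the $c$-Lipschitz functions that are bounded by $c$ and lie within $\sqrt V$ of $\Theta_n$.

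**Lemma A.3.** *Let $A$ be any sufficiently large constant. For each $\phi_0\in\Phi_n$, with probability at least $1-n^{-4}$, we have $\|\hat g\|\le A\sqrt V$ and*
$$M_n(g)=S_n(g)-\tfrac12Q(g)+o(V),\qquad S_n(g)\le\nu\sqrt V\|g\|+o(V)\tag{A.6}$$
*for all $g\in\Theta_n-\phi_0$ with $\|g\|\le A\sqrt V$. The remainders are bounded by a deterministic sequence that does not depend on $g$ or $\phi_0$.*

*Proof.* Let $\mathcal G$ consist of the functions $x(\phi-\phi_0)$, with $x\in[0,1]$ and $\phi\in\Theta_n$, that have norm at most $A\sqrt V$. By (A.1), they are bounded by some $\omega_n\to0$. Discretizing the parameters gives a supremum-norm $n^{-2}$-net in $\mathcal G$ of log-cardinality at most $Cr\log n$. Except with exponentially small probability, $n^{-1}\sum|\zeta_t|\le C$. Passing to the net then changes $M_n$, $S_n$ and $Q$ by $O(n^{-2})$.

Apply (A.5) to all differences of net points, with $x$ a large multiple of $r\log n$. This gives
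$$|S_n(g-g')|\le C_1\sqrt V\|g-g'\|+o(V)\qquad(g,g'\in\mathcal G),\tag{A.7}$$
where $C_1$ does not depend on $A$.

Let $X_g=L(u)-L(u-g(Z))-\zeta g(Z)$. Under (LS), $X_g=-g(Z)^2/2$. Under (Q),
$$X_g=-\int_0^{g(Z)}\big(\mathbf 1\{u\le x\}-\mathbf 1\{u<0\}\big)\,dx.$$
In both cases, uniformly on $\mathcal G$,
$$|X_g|\le\omega_n,\qquad\mathbb EX_g^2\le C\omega_n\|g\|^2,\qquad\mathbb EX_g=-\tfrac12(1+o(1))Q(g).$$
Applying (T1) on the net proves the first part of (A.6) on all of $\mathcal G$.

By Proposition 2.3, the set $\{g\in\Theta_n-\phi_0:\|g\|\le A\sqrt V\}$ contains a net of radius $2\sqrt{r/n}=o(\sqrt V)$ with $N_0\le\exp\{(1+o(1))H\}$ points. Apply (A.5) on this net with $x=\log N_0+6\log n$, and use (A.7) between net points. Since $\log n=o(H)$, this proves the second part of (A.6).

Finally, comparison with a member of $\Theta_n$ within $\sqrt V$ of $\phi_0$ gives $M_n(\hat g)\ge-C_2V$, with $C_2$ independent of $A$. Suppose that $\|\hat g\|>A\sqrt V$, and shrink $\hat g$ to a function $g$ of norm $A\sqrt V$. Concavity and $M_n(0)=0$ give $M_n(g)\ge-C_2V$. On the other hand,
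$$M_n(g)\le(C_1A-\kappa_*A^2/2+o(1))V.$$
This is impossible for large $A$. ∎

Since $\|\hat g\|\le2c\le n$ always holds, the excluded event contributes $o(V)$ to the MISE.

### A.5 Thin Ridges

Fix a small $\eta>0$. Constants $C$ may now depend on $\eta$, but those implicit in $O(\eta)$, $O(\sqrt\eta)$ and $O(\eta^{1/4})$ do not. By reflection, let $(1,\dots,1)$ be the vertex in Assumption 2.1. Put $x_k=(1-z_k)/\theta$. Choose $\theta$ so small that $p$ and $s$ vary by a factor of at most $1+\eta$ on the corner $\{x\in[0,1]^d\}$. Set
$$w=h\log n,\quad\Delta=r^{-1/d},\quad\tau=n^{-\Lambda/(30d)},\quad W=\tau\Delta,\quad m=\lfloor(1-\eta)r/3\rfloor.$$
Then $w/\Delta=\tau^{10}n^{o(1)}$.

In $[2,3]^d$, choose $m$ subcubes whose sides are of order $\Delta$ and whose mutual distances are at least $\Delta/C$. In the $j$th, choose a grid $\mathcal I_j$ of $N$ points with spacing $w\log n$. We can take $N=n^{\Lambda/3+o(1)}$, so that
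$$2m\log N/n=(1-\eta+o(1))V.\tag{A.8}$$

Consider the triangular profile
$$P(y)=(1-|y|/w)_+=\{(y+w)_+-2y_++(y-w)_+\}/w.$$
For a grid point $\lambda$, let $\psi_\lambda$ be $P(\lambda\cdot x-1)$ divided by its norm, which is of order $w^{1/2}$. Take $K\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,M-1$, and put $K_W=K(\cdot/W)/W$. Define $\psi^\circ_\lambda$ by replacing $P$ with $P-P*K_W$, keeping the same normalizer. This profile is supported in $[-2W,2W]$ and annihilates polynomials of degree below $M$. On $\mathcal X$, both functions vanish outside the corner. For large fixed $M$, the following properties hold uniformly.

**(R1) Size.** We have $\psi_\lambda\in\Theta(3,Cw^{-3/2})$. Both $\psi_\lambda$ and $\psi_\lambda^\circ$ are bounded by $Cw^{-1/2}$ and are $Cw^{-3/2}$-Lipschitz. Also $\|\psi_\lambda-\psi^\circ_\lambda\|^2\le Cw/W=o(1)$. If $\mu=O(\sqrt{\log n/n})$, then $\mu rw^{-3/2}=o(c)$.

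These follow from the definitions, (2.1) and the bound $|P*K_W|\le Cw/W$.

**(R2) Overlaps.** For distinct grid points, $0\le\langle\psi_\lambda,\psi_{\lambda'}\rangle\le Cw/|\lambda-\lambda'|=o(1)$.

On the common support, $|x|\asymp1$ and $|(\lambda-\lambda')\cdot x|\le2w$. The direction of $x$ therefore lies in a set of measure at most $Cw/|\lambda-\lambda'|$. For each direction, $|x|$ lies in an interval of length $Cw$. Multiplying the resulting volume by $Cw^{-1}$ gives the bound.

**(R3) Sums.** There is a smooth compactly supported weight $\chi\ge0$, with norm $\|F\|_\chi^2=\int_{\mathbb R^d}F^2\chi\,dz$, such that $\|\psi_\lambda^\circ\|_\chi^2\le1+3\eta$. If each $F_j$ is a linear combination of $\{\psi^\circ_\lambda:\lambda\in\mathcal I_j\}$ whose absolute coefficients sum to at most $2$, then
$$\Big\|\sum_jF_j\Big\|^2\le\sum_j\|F_j\|_\chi^2+1.$$

Let $\chi$ be the maximum of $p$ on the corner times a smooth cutoff with values in $[0,1]$. The cutoff equals one on the corner and vanishes unless all $x_k\ge-\eta'$. Enlarging the orthant in this way multiplies the area of the section $\{\lambda\cdot x=1\}$ by $(1+\eta'\|\lambda\|_1)^{d-1}$. For small $\eta'$ this proves the first assertion, since $\|\psi_\lambda-\psi_\lambda^\circ\|_\chi=o(1)$. Moreover $\|\sum F_j\|\le\|\sum F_j\|_\chi$.

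Now let $\lambda$ and $\lambda'$ lie in different subcubes, and write $\lambda'=q_1\lambda+q$ with $q\perp\lambda$. If the two slabs meet in the support of $\chi$, evaluation at a common point gives $|q_1-1|\le C(|q|+W)$. Hence $|q|\ge\Delta/C$. Integrating by parts $M$ times along $q$ gives
$$\Big|\int\psi^\circ_\lambda\psi^\circ_{\lambda'}\chi\Big|\le Cw^{-1}\tau^M\le n^{-3}.$$
Summing over pairs proves the second assertion.

**(R4) Realization by a network.** Let $F=\sum_{j\in I}\psi^\circ_{\lambda_j}$, where $I\subset\{1,\dots,m\}$ and $\lambda_j\in\mathcal I_j$. Then there is $G\in\Theta(3m+\lceil\tau r\rceil,Crw^{-3/2})$ with $\|G-F\|=o(\sqrt r)$.

Indeed, $(P*K_W)(y)=\int(P*K_W)''(x)(y-x)_+\,dx$, and $\int|(P*K_W)''|\le Cw/W^2$. Thus (T2) applies to $\sum_{j\in I}(\psi_{\lambda_j}-\psi^\circ_{\lambda_j})$ with $B=Crw^{1/2}W^{-2}\le Crw^{-3/2}$. With $\lceil\tau r\rceil$ units, the error is at most
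$$Crw^{1/2}W^{-2}(\tau r)^{-1/2-3/(2d)}\le C\sqrt r\,(w/\Delta)^{1/2}\tau^{-4}=o(\sqrt r).$$
Subtract this approximation from $\sum_{j\in I}\psi_{\lambda_j}$.

### A.6 Proof of Theorem 2.1 and Corollary 3.1

By Lemma A.3 and the identity $\nu=\kappa_*\sigma_*$, with probability tending to one,
$$\kappa_*\big(\|\hat g\|-\sigma_*\sqrt V\big)^2+\big\{Q(\hat g)-\kappa_*\|\hat g\|^2\big\}\le\kappa_*\sigma_*^2V-2M_n(\hat g)+o(V).\tag{A.9}$$
Both terms on the left are nonnegative. We construct a competitor which shows that the right side is $o_P(V)$.

Fix $j$ and consider $\sqrt nS_n(\psi^\circ_\lambda)$ for $\lambda\in\mathcal I_j$. By (R1) and (R2), these variables have variances at least $\nu^2(1+\eta)^{-2}-o(1)$ and correlations at most some $\delta_n\to0$. Result (T3) applies with $B=Cw^{-1/2}$, and its error tends to zero because $nw$ grows polynomially. By Slepian's inequality, the maximum of the standardized Gaussian counterparts stochastically dominates
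$$\sqrt{1-\delta_n}\max_{1\le i\le N}\xi_i+\sqrt{\delta_n}\,\xi_0,$$
where the $\xi_i$ are independent standard normal variables. Hence, with probability tending to one uniformly in $j$, some $\lambda_j\in\mathcal I_j$ satisfies
$$S_n(\psi^\circ_{\lambda_j})\ge(1-2\eta)\nu\sqrt{2\log N/n}.$$
Let $I$ be the set of $j$ for which this happens. By Markov's inequality, $|I|=m-o_P(m)$.

Take $F$ and $G$ from (R4), with one $G$ fixed in advance for each possible $F$. Put $\mu=\sigma_*\sqrt{2\log N/n}$. By (R1) and Assumption 2.4, $f_n+\mu G\in\Theta_n$.

There are at most $(N+1)^m\le\exp(Cr\log n)$ possible functions $f_n-\phi_0+\mu(G-F)$. Each is $2c$-Lipschitz and has norm $o(\sqrt V)$. By (A.1) and (A.5), $S_n$ is uniformly $o_P(V)$ on them. Let $g=f_n+\mu G-\phi_0$. Using (R3), (A.8) and the bound $\kappa\le(1+\eta)\kappa_*$ on the corner, we obtain, with probability tending to one,
$$\|g\|\le2\sigma_*\sqrt V,\qquad S_n(g)\ge(1-O(\eta))\kappa_*\sigma_*^2V,\qquad Q(g)\le(1+O(\eta))\kappa_*\sigma_*^2V.$$
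By (A.6),
$$2M_n(\hat g)\ge2M_n(g)\ge(1-O(\eta))\kappa_*\sigma_*^2V.$$
Since $\eta$ is arbitrary, both terms on the left of (A.9) are $o_P(V)$. This proves convergence in probability. Convergence in mean follows from the bound $\|\hat g\|\le A\sqrt V$ in Lemma A.3 and the remark after its proof.

For the corollary, (A.1) gives $\|\hat g\|_\infty=o_P(1)$. Hence $\pi_n-\alpha=(1+o_P(1))\kappa\hat g$ uniformly on $\mathcal X$. Moreover,
$$0\le\|\kappa\hat g\|^2-\kappa_*^2\|\hat g\|^2\le C\{Q(\hat g)-\kappa_*\|\hat g\|^2\}=o_P(V).$$
The limit of $\|\pi_n-\alpha\|^2/V$ is therefore $\kappa_*^2\sigma_*^2=\alpha(1-\alpha)$. ∎

### A.7 Proof of Theorem 2.2

**Lower bound in (a).** Put $\mu=(1-\eta)\sigma\sqrt{2\log N/n}$ and use the prior
$$\phi_0=\mu\sum_{j=1}^m\varsigma_j\psi_{\lambda_j},$$
where the signs $\varsigma_j$ and the labels $\lambda_j\in\mathcal I_j$ are independent and uniform. By (R1), $\phi_0\in\Theta_n$. Expectations now include the prior. Let $\mathcal F_j$ be generated by the data and by all $(\varsigma_i,\lambda_i)$ with $i\ne j$.

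We first show that $\lambda_j$ cannot be recovered from $\mathcal F_j$. Subtracting the other ridges leaves $2N$ hypotheses. Under each, the log-likelihood ratio against pure noise has mean $(1-\eta)^2\log N$ and variance at most
$$n\mu^2/\sigma^2+Cn\mu^4/w=O(\log n).$$
The likelihood ratio therefore exceeds $N^{1-\eta}$ with probability $o(1)$. Change measure to pure noise on the complementary event and average over the hypotheses. This shows that every randomized guess of $\lambda_j$ succeeds with probability at most $o(1)+N^{-\eta}$, uniformly in $j$.

Put $\bar\phi=\mathbb E[\phi_0\mid\text{data}]$ and
$$F_j=\varsigma_j\psi^\circ_{\lambda_j}-\mathbb E[\varsigma_j\psi^\circ_{\lambda_j}\mid\mathcal F_j].$$
Both $\bar\phi$ and the other ridges are $\mathcal F_j$-measurable, so
$$\mathbb E\langle\phi_0-\bar\phi,F_j\rangle=\mu\,\mathbb E\langle\varsigma_j\psi_{\lambda_j},F_j\rangle=(1-o(1))\mu.$$
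For the last equality, represent the conditional expectation by a draw from the posterior given $\mathcal F_j$. Its label equals $\lambda_j$ with probability $o(1)$. Otherwise its inner product with $\psi_{\lambda_j}$ is $o(1)$, by (R1) and (R2).

Centring reduces second moments, so (R3) gives $\mathbb E\|\sum F_j\|^2\le(1+3\eta)m+1$. By Cauchy–Schwarz and (A.8),
$$\mathbb E\|\phi_0-\bar\phi\|^2\ge(1-O(\eta))\,m\mu^2=(1-O(\eta))\,\sigma^2V.\tag{A.10}$$
The left side is the Bayes risk, and $\eta$ is arbitrary.

**Upper bound in (a).** Compute a pilot least squares estimator from $n_1=\lceil n/\log n\rceil$ observations. Round it to an element $f$ of a fixed finite $n^{-2}$-net of $\Theta_n$. Since $n_1=n^{1+o(1)}$, Lemma A.3 applies with sample size $n_1$. Thus
$$\|f-\phi_0\|\le\bar\rho:=C\sqrt{V\log n}$$
with probability at least $1-n_1^{-4}$, uniformly in $\phi_0\in\Theta_n$.

Take the net of Proposition 2.3 around $f$, with $\rho^2=r/n$. By (A.1), its members are uniformly within some $\omega_n\to0$ of $f$. Give them the uniform prior. On the remaining $n_2=n-n_1$ observations, form the progressive mixture of Yang and Barron (1999). This is the average $q(y\mid z)$ of the Bayes predictive densities after $0,\dots,n_2-1$ observations. Conditionally on a successful pilot, convexity and the chain rule for the Kullback–Leibler divergence give
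$$\mathbb E\int\mathrm{KL}\big(N(\phi_0(z),\sigma^2)\,\|\,q(\cdot\mid z)\big)\,p(z)\,dz\le\frac{(1+o(1))H}{n_2}+\frac{\rho^2}{2\sigma^2}=(1+o(1))\frac V2.$$

For fixed $z$, $q(\cdot\mid z)$ is a mixture of $N(\vartheta,\sigma^2)$ densities with $|\vartheta-f(z)|\le\omega_n$. Therefore
$$-\partial_y^2\log q(y\mid z)=\sigma^{-2}-\sigma^{-4}\operatorname{Var}(\vartheta\mid y)\ge\sigma^{-2}-\sigma^{-4}\omega_n^2.$$
The nonnegative function $D_z(x)=\mathrm{KL}(N(x,\sigma^2)\,\|\,q(\cdot\mid z))$ inherits this lower bound on its second derivative. Let $\check\phi(z)$ be its minimizer, truncated to $[-c,c]$. Then
$$(\check\phi(z)-\phi_0(z))^2\le(2+o(1))\,\sigma^2D_z(\phi_0(z)).$$
Integrating gives risk at most $(1+o(1))\sigma^2V$. Failure of the pilot adds at most $4c^2n_1^{-4}=o(V)$.

**Upper bound in (b).** Since $\phi_0\in\Theta_n$, we have $M_n(\hat g)\ge0$. On the event of Lemma A.3,
$$\|\hat g\|^2\le2\sigma\sqrt V\|\hat g\|+o(V).$$
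Hence $\|\hat g\|^2\le(4+o(1))\sigma^2V$, uniformly in $\phi_0$. The complement contributes $o(V)$.

**Lower bound in (b).** Return to the prior above. The independent signs and (R2) give $\mathbb E\|\phi_0\|^2=m\mu^2$ and $\operatorname{Var}(\|\phi_0\|^2)=o(V^2)$. Also $S_n(\phi_0)=o_P(V)$, by Chebyshev's inequality. Define
$$X=\frac{\mathbb E\|\hat\phi_n-\phi_0\|^2}{\sigma^2V},\qquad y=\Big(\frac{\mathbb E\|\hat\phi_n\|^2}{\sigma^2V}\Big)^{1/2}.$$
The upper bound just proved gives $y\le3+o(1)$. By (A.10),
$$\mathbb E\|\bar\phi\|^2=\mathbb E\|\phi_0\|^2-\mathbb E\|\phi_0-\bar\phi\|^2=O(\eta)V.$$
Thus $\mathbb E\langle\hat\phi_n,\phi_0\rangle=\mathbb E\langle\hat\phi_n,\bar\phi\rangle=O(\sqrt\eta)V$, and
$$X=y^2+1+O(\sqrt\eta).\tag{A.11}$$

With probability tending to one, $\|\hat\phi_n\|$ is at most a fixed multiple of $\sqrt V$. Apply the first part of (A.6) with centre $\phi_0$. Apply the second part with centre $0$, which is legitimate because $S_n$ depends only on the design and the errors. Since $M_n(\hat\phi_n-\phi_0)\ge0$,
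$$\|\hat\phi_n-\phi_0\|^2\le2S_n(\hat\phi_n)-2S_n(\phi_0)+o_P(V)\le2\sigma\sqrt V\|\hat\phi_n\|+o_P(V).$$
By Lemma A.3 and the remark after it, the left side divided by $V$ is uniformly integrable. Taking expectations gives $X\le2y+o(1)$. Together with (A.11), this yields $(y-1)^2=O(\sqrt\eta)$, and hence $X=2+O(\eta^{1/4})$. The supremum over $\Theta_n$ is at least the prior average, so letting $\eta\to0$ completes the proof. ∎
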